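\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\Img}{Im}

\title{Scaling-invariant Functions without Continuity:\\ Classification and Sharp Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function is scaling-invariant if a common dilation of two points never changes how their values compare. Continuous functions of this kind are known to be increasing transformations of positively homogeneous functions. We remove first the continuity and then the exactness of the invariance. Continuity at the origin along half-lines already implies the known decomposition. Every Borel scaling-invariant function is ordered like a lexicographic pair of homogeneous functions of degrees zero and one, and a longer lexicographic representation characterizes all scaling-invariant functions. Finally, if a Borel function fails an explicit random test of invariance with probability $\eps$, then it orders all but a fraction $O(\eps\log(1/\eps))$ of the pairs like a scaling-invariant function. This rate is optimal, and the constant does not depend on the dimension.
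\end{abstract}

\noindent\textbf{Keywords:} scaling-invariant function $\cdot$ positively homogeneous function $\cdot$ lexicographic order $\cdot$ stability.

\section{Introduction}

Call $f:\R^n\to\R$ scaling-invariant (SI) when
\begin{equation}\label{eq:si}
f(x)\le f(y)\iff f(\rho x)\le f(\rho y)\qquad\text{for all }x,y\in\R^n,\ \rho>0 .
\end{equation}
We place the center of the dilations at the origin, as a translation allows. An algorithm that accesses $f$ only by comparisons faces the same problem at all scales, which is why SI functions underlie proofs of linear convergence for such algorithms~\cite{AH}.

The basic examples are the positively homogeneous functions of degree $\alpha$ (PH$_\alpha$), which satisfy $p(\rho x)=\rho^\alpha p(x)$ for all $x$ and all $\rho>0$. We allow $\alpha=0$. Tour\'e, Gissler, Auger and Hansen proved that every \emph{continuous} SI function equals $\varphi\circ p$, where $p$ is continuous and PH$_1$ and $\varphi$ is an increasing homeomorphism~\cite[Theorem~3.1]{TGAH}. They also determined which discontinuous SI functions have the form $\varphi\circ p$~\cite[Theorem~3.2]{TGAH}. Their examples show that some do not, and their results do not describe these remaining functions.

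In economics, \eqref{eq:si} is called homotheticity. Conditions for an upper semicontinuous or continuous homogeneous utility are given in~\cite{DW,BCI}. Conditions for generalized homogeneity have also been studied through functional equations~\cite{Moszner,Brzdek}. The closest result on approximate invariance known to us is due to Chambers and Echenique~\cite[Theorem~5]{CE}. It concerns continuous monotone preferences on the positive orthant and assumes a summable bound on the violations at \emph{every} pair of points.

We extend the theorem of~\cite{TGAH} in two steps. First, we describe all SI functions. The decomposition $f=\varphi\circ p$ holds as soon as $f(tx)\to f(0)$ when $t\downarrow0$, for each $x$ (Theorem~\ref{th:origin}). For a Borel SI function, it is enough to add one PH$_0$ function that takes priority over $p$ (Theorem~\ref{th:meas}). With no assumption at all, the SI functions are exactly the increasing transformations of lexicographically ordered families of generalized homogeneous functions (Theorem~\ref{th:all}).

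Second, we prove that this description is stable. Suppose that a random dilation changes the comparison of two random points with probability $\eps$, for a sampling law given in Section~\ref{sec:defect}. Assuming only that $f$ is Borel, we construct an SI function that disagrees with $f$ on a fraction $O(\eps\log(1/\eps))$ of the pairs (Theorem~\ref{th:stab}). The logarithm cannot be removed (Proposition~\ref{pr:sharp}). When disagreement is measured on Gaussian points or on uniform points of a ball, the bound becomes $O(\eps)$ (Corollary~\ref{co:gauss}). All constants are independent of $n$.

\subsection*{Notation}

We write $G$ for the multiplicative group $(0,\infty)$, $\|\cdot\|$ for the Euclidean norm and $\Img(f)$ for the image of $f$. We set $\sgn(0)=0$. A cone is a set invariant under $G$. The function $f_x(t)=f(tx)$ is defined on the \emph{open} half-line $(0,\infty)$. A subset of a totally ordered set $M$ is convex in $M$ if it contains each element of $M$ lying between two of its elements.

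For a totally ordered set $K$ and $a,b\in\R^K$, we write $a<_{\rm lex}b$ if there is a least $k$ with $a_k\ne b_k$, and $a_k<b_k$ for this $k$. A map $P:\R^n\to\R^K$ \emph{represents} $f$ if
\[
f(x)=f(y)\ \Rightarrow\ P(x)=P(y),\qquad f(x)<f(y)\ \Rightarrow\ P(x)<_{\rm lex}P(y).
\]
Equivalently, $\Img(P)$ is totally ordered by $<_{\rm lex}$ and $f=\varphi\circ P$ with $\varphi$ strictly increasing on $\Img(P)$.

\section{Preliminaries}

Let $f$ be SI and $L=\Img(f)$. By \eqref{eq:si}, the formula $\rho\cdot f(x)=f(\rho x)$ defines an action of $G$ on $L$ by increasing bijections. The orbit of $f(x)$ is $O_x=\Img(f_x)$. We need two facts about orbits. The first adapts the classical use of Steinhaus' theorem for Cauchy's equation~\cite{Kuczma}.

\begin{proposition}\label{pr:mono}
If $f$ is SI and $f_x$ is Lebesgue measurable, then $f_x$ is constant or strictly monotonic.
\end{proposition}

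\begin{proof}
Let $S=\{s\in\R: f(e^sx)\ge f(x)\}$. By \eqref{eq:si}, both $S$ and its complement are closed under addition, and $S\cup(-S)=\R$. Thus $S$ has positive measure. By Theorem~\ref{th:steinhaus}, it contains a nonempty open interval $I$, which we may take inside $(0,\infty)$ or inside $(-\infty,0)$.

In the first case, $S\supset\bigcup_{m\ge1}mI$ contains all large real numbers. Its complement is closed under addition and therefore contains no positive number. By \eqref{eq:si}, $f_x$ is nondecreasing. In the second case, $f_x$ is nonincreasing for the same reason.

If $f_x(t)=f_x(\rho t)$ for some $t>0$ and $\rho>1$, then $f_x(\rho^kt)=f_x(t)$ for all integers $k$. The monotonic function $f_x$ is then constant.
\end{proof}

The second fact is that no value of $f$ can lie inside a jump of a monotonic $f_x$. The counting argument is Debreu's proof that the lexicographic plane has no real-valued utility~\cite{Debreu}.

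\begin{proposition}\label{pr:convex}
If $f$ is SI and $f_x$ is strictly monotonic, then $O_x$ is convex in $L$.
\end{proposition}

\begin{proof}
Replacing $f$ by $-f$ if needed, let $f_x$ be increasing. Suppose that $f(y)\notin O_x$ lies between two elements of $O_x$. After multiplying $x$ by $\sup\{\rho:f(\rho x)<f(y)\}\in(0,\infty)$, we have
\[
f(\rho x)<f(y)<f(\rho'x)\qquad\text{whenever }0<\rho<1<\rho' .
\]
For $s>0$, the open real interval with endpoints $f(sx)$ and $f(sy)$ is nonempty, because $f(x)\neq f(y)$. If $s<s'<s''$, then
\[
\max\{f(sx),f(sy)\}<f(s'x)<\min\{f(s''x),f(s''y)\}.
\]
We have obtained uncountably many disjoint nonempty open intervals, which is impossible.
\end{proof}

\section{Scaling-invariant Functions as Lexicographic Composites of Homogeneous Functions}

We now weaken continuity in three stages. Section~\ref{sec:origin} keeps it at the origin only, Section~\ref{sec:meas} replaces it by measurability, and Section~\ref{sec:all} assumes no regularity.

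\subsection{SI Functions Continuous at the Origin}\label{sec:origin}

Whether $f$ has the form $\varphi\circ p$ can be read from its behavior near $0$. No measurability is required.

\begin{theorem}\label{th:origin}
For an SI function $f$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $f=\varphi\circ p$, where $p$ is PH$_1$ and $\varphi$ is strictly increasing on $\Img(p)$.
\item[\rm(ii)] For all $x,y$, if $f(y)>f(0)$ then $f(tx)<f(y)$ for all small $t>0$, and if $f(y)<f(0)$ then $f(tx)>f(y)$ for all small $t>0$.
\end{itemize}
In particular, {\rm(i)} holds if $\lim_{t\downarrow0}f(tx)=f(0)$ for every $x$. In {\rm(i)}, $p$ is continuous at every point where $f$ is continuous.
\end{theorem}

\begin{proof}
Since $p(tx)\to0=p(0)$, (i) implies (ii). Assume (ii). The sets where $f-f(0)$ is positive, zero and negative are cones. Let $f(x)>f(0)$ and $0<\rho<1$. If $f(\rho x)\ge f(x)$, then $f(\rho^kx)\ge f(x)$ for all $k\ge1$, contradicting (ii) with $y=x$. Hence $f_x$ is strictly increasing.

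If the cone $\{f>f(0)\}$ is nonempty, fix $x_+$ in it. For $x$ in this cone and small $t$, (ii) gives $f(tx_+)<f(x)$ and $f(tx)<f(x_+)$. Thus
\[
f(tx_+)<f(x)<f(x_+/t).
\]
By Proposition~\ref{pr:convex}, $f(x)=f(p(x)x_+)$ for a unique $p(x)>0$. Likewise, if $\{f<f(0)\}$ contains a point $x_-$, then on this cone $f(x)=f(-p(x)x_-)$ for a unique $p(x)<0$. Set $p=0$ elsewhere. Uniqueness and \eqref{eq:si} show that $p$ is PH$_1$. We obtain (i) with $\varphi(0)=f(0)$, $\varphi(t)=f(tx_+)$ for $t>0$, and $\varphi(t)=f(-tx_-)$ for $t<0$.

Finally, $\Img(p)$ is an interval, and the inverse of a strictly increasing function on an interval is continuous on its domain. So $p=\varphi^{-1}\circ f$ is continuous wherever $f$ is.
\end{proof}

If $f$ is continuous, so is the function $\varphi$ just constructed. Replacing $p$ by $\sgn(p)|p|^\alpha$ gives any degree $\alpha>0$, and we recover the decomposition of \cite[Theorem~3.1]{TGAH}.

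\subsection{Measurable SI Functions}\label{sec:meas}

Without a condition at the origin, several homogeneous functions can be stacked on top of one another. For measurable functions nothing else happens.

\begin{theorem}\label{th:meas}
For $f:\R^n\to\R$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $f$ is SI and every $f_x$ is Lebesgue measurable.
\item[\rm(ii)] $f$ is represented by a pair $(q,p)$, where $q$ is PH$_0$ and $p$ is PH$_1$. That is,
\begin{equation}\label{eq:pair}
f(x)\le f(y)\iff q(x)<q(y)\ \text{ or }\ \bigl(q(x)=q(y)\text{ and }p(x)\le p(y)\bigr).
\end{equation}
\end{itemize}
One can require $\sgn(p)$ to be constant on each level set of $q$. Then $q$ takes countably many values on $\{p\neq0\}$, $q$ is unique up to a strictly increasing transformation, and $p$ is unique up to a positive factor on each level set of $q$. If $f$ is Borel, $q$ and $p$ can be chosen Borel.
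\end{theorem}

\begin{proof}
Under (ii), $f$ is SI and each $f_x$ is monotonic, so (i) holds.

Assume (i). By Propositions~\ref{pr:mono} and~\ref{pr:convex}, the orbits partition $L$ into convex subsets. The orbits that are not singletons span disjoint nondegenerate real intervals, so they form a countable family $(O_{x_j})_j$. For $x$ in the cone $C_j=f^{-1}(O_{x_j})$, there is a unique $r(x)>0$ with $f(x)=f(r(x)x_j)$, and $r(\rho x)=\rho r(x)$. On $C_j$, put $q=f(x_j)$, and put $p=r$ or $p=-r$ according as $f_{x_j}$ increases or decreases. Outside $\bigcup_jC_j$, put $q=f$ and $p=0$.

Thus $q(x)$ is an element of $O_x$ that depends only on $O_x$. Two disjoint convex subsets of $L$ are ordered like any of their elements, which proves \eqref{eq:pair} when $O_x\ne O_y$. When $O_x=O_y$, it follows from the definition of $p$. If $f$ is Borel, each $C_j$ is Borel as the preimage of an interval, and so is $r=f_{x_j}^{-1}\circ f$ on $C_j$.

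For any pair $(q,p)$ satisfying \eqref{eq:pair} and the sign condition, $q(x)=q(y)$ holds exactly when $f(y)=f(\rho x)$ for some $\rho>0$. This determines the level sets of $q$ and their order. Moreover, $p=p(x_j)r$ on $C_j$, the sign of $p(x_j)$ is fixed by the monotonicity of $f_{x_j}$, and $p=0$ elsewhere.
\end{proof}

The theorem covers all Borel SI functions, and in particular the semicontinuous ones. If $f$ is SI and only Lebesgue measurable on $\R^n$, then almost every $f_x$ is measurable, and the same proof gives \eqref{eq:pair} outside a negligible cone. As an illustration, the counterexample in \cite[Section~3.2]{TGAH}, equal to $\tanh(x_1)$ for $x_1\ge0$ and to $1+e^{-x_1}$ for $x_1<0$, corresponds to $q=\one_{\{x_1<0\}}$ and $p=|x_1|$.

\subsection{Arbitrary SI Functions}\label{sec:all}

Nonmeasurable SI functions arise from discontinuous homomorphisms $\chi:G\to G$~\cite[Lemma~2.2]{TGAH}. For any homomorphism $\chi:G\to G$, we call $p$ \emph{$\chi$-homogeneous} if $p(\rho x)=\chi(\rho)p(x)$ for all $x$ and $\rho$. We show that these functions generate all SI functions. The method is the decomposition of an ordered permutation group into primitive components, developed for Hahn-type embeddings by Holland and McCleary~\cite{HM}. Our action is not transitive, and we give the full argument.

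Let a group act on a totally ordered set by increasing bijections. A \emph{congruence} is an invariant equivalence relation with convex classes. Equality and the relation with a single class are the trivial congruences.

\begin{lemma}\label{le:prim}
Let an abelian group $H$ act by increasing bijections on a totally ordered set $M$ with at least two elements and with only trivial congruences. Then there are a homomorphism $\tau:H\to(\R,+)$ and a strictly increasing map $\zeta:M\to\R$ such that $\zeta(hm)=\zeta(m)+\tau(h)$.
\end{lemma}

\begin{proof}
If the action is trivial, every partition into convex sets is a congruence. Then $M$ has two elements and we take $\tau=0$.

Otherwise, consider any $h$ that acts nontrivially. Declare $m\sim m'$ if $h^im\le m'\le h^jm$ for some integers $i,j$. This is a congruence since $H$ is abelian. It relates $m$ to $hm$, so it has a single class. Therefore $h$ has no fixed point, and its orbits are unbounded in $M$ in both directions.

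Fix $a\in M$. Comparing $h$ and $h'$ through $ha$ and $h'a$ now makes the quotient of $H$ by the kernel of the action an Archimedean totally ordered group. Theorem~\ref{th:holder} gives a nonzero homomorphism $\tau$ with $\tau(h)\le\tau(h')\iff ha\le h'a$. The function
\[
\zeta(m)=\sup\{\tau(h):ha\le m\}
\]
is finite and nondecreasing, and $\zeta(hm)=\zeta(m)+\tau(h)$. Its fibers are the classes of a congruence. As $\zeta$ is not constant, it is injective.
\end{proof}

\begin{theorem}\label{th:all}
A function $f:\R^n\to\R$ is SI if and only if it is represented by a family $P=(p_k)_{k\in K}$, where $K$ is totally ordered and each $p_k:\R^n\to[0,\infty)$ is $\chi_k$-homogeneous for some homomorphism $\chi_k:G\to G$. All but countably many of the $p_k$ can be chosen PH$_0$.
\end{theorem}

\begin{proof}
Multiplying each coordinate by a positive number preserves $<_{\rm lex}$, so the condition is sufficient. Conversely, let $f$ be SI, and choose a maximal chain $\mathcal C$ of congruences of $L$, ordered by inclusion. It contains the trivial congruences.

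\emph{Part 1: the index set.} For $a<b$ in $L$, let $E^-$ be the union of the members of $\mathcal C$ that do not relate $a$ to $b$, and let $E^+$ be the intersection of those that do. These are congruences, and $E^-\subsetneq E^+$. Each member of $\mathcal C$ is contained in $E^-$ or contains $E^+$. By maximality, both belong to $\mathcal C$, and no congruence lies strictly between them. Let $K$ be the set of pairs $k=(E_k^-,E_k^+)$ obtained in this way. It is totally ordered by setting $j<k$ when $E_k^+\subset E_j^-$.

\emph{Part 2: the coordinates.} Fix $k$ and an $E_k^+$-class $B$ that is not an $E_k^-$-class. The group $H=\{\rho:\rho\cdot B=B\}$ acts on the totally ordered set $M_k=B/E_k^-$. A congruence of $M_k$ can be transported to every translate $\rho\cdot B$, unambiguously because it is $H$-invariant. Completing it by $E_k^-$ outside $G\cdot B$ gives a congruence of $L$ between $E_k^-$ and $E_k^+$, which must equal one of them. Hence $M_k$ has only trivial congruences. Applied to the congruence with a single class, the same argument shows that $E_k^+$ and $E_k^-$ agree outside $G\cdot B$.

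Take $\tau$ and $\zeta$ from Lemma~\ref{le:prim}. Since $(\R,+)$ is divisible, $\tau$ extends to a homomorphism on $G$. We take the zero extension if $\tau=0$. Define $\pi_k=0$ outside $G\cdot B$, and
\[
\pi_k(\rho\cdot b)=\exp\bigl(\zeta([b])+\tau(\rho)\bigr)\qquad(\rho\in G,\ b\in B),
\]
where $[b]$ is the class of $b$ in $M_k$. This is well defined, since $\rho\cdot b=\rho'\cdot b'$ implies $\rho/\rho'\in H$. The function $p_k=\pi_k\circ f$ is $\chi_k$-homogeneous for $\chi_k=e^\tau$.

The map $\pi_k$ is constant on $E_k^-$-classes, and strictly increasing along the $E_k^-$-classes within any one $E_k^+$-class. If $k$ is the pair attached to $a<b$, then $\pi_k(a)<\pi_k(b)$, while $\pi_j(a)=\pi_j(b)$ for all $j<k$. So $P$ represents $f$.

\emph{Part 3: countability.} If $\chi_k$ is not identically $1$, then $M_k$ is infinite. Choose $a_1<a_2<a_3<a_4$ in $B$ from distinct $E_k^-$-classes, and rationals $s\in(a_1,a_2)$ and $s'\in(a_3,a_4)$. The set $L\cap(s,s')$ lies in one $E_k^+$-class but not in one $E_k^-$-class. For given $(s,s')$, at most one index $k$ has this property. Hence only countably many $\chi_k$ are nontrivial.
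\end{proof}

In this theorem, ``countably'' cannot be replaced by ``finitely''. Order the additive group $\Q[X]$ by the sign of the leading coefficient. Being countable, it admits a strictly increasing map $\iota$ into $(0,\infty)$. A Hamel basis provides a surjective homomorphism $\beta:G\to\Q[X]$. The function $f(x)=\iota(\beta(\|x\|))$, with $f(0)=0$, is SI.

Take any representation $P$ as in the theorem, a unit vector $x$, and $\rho_i$ with $\beta(\rho_i)=X^i$. At the first index $k_i$ where $P(x)$ and $P(\rho_ix)$ differ, we have $p_{k_i}(x)>0$ and $\chi_{k_i}(\rho_i)>1$. If $k_i=k_j$ with $i<j$, then $P(\rho_jx)<_{\rm lex}P(\rho_i^mx)$ for large $m$, contradicting $mX^i<X^j$. Thus the $k_i$ are all distinct.

\section{Approximately Scaling-invariant Functions}

We now allow \eqref{eq:si} to fail on a set of small probability. The idea is that the \emph{rank} of a point nearly solves one scalar differential equation along all half-lines. The flow of this equation then defines an exactly SI function.

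\subsection{Defect and Distance}\label{sec:defect}

Fix any Borel probability measure $\sigma$ on the unit sphere and any $r_0,\kappa>0$. We identify $x=r_0e^{t/\kappa}\theta\ne0$, where $\|\theta\|=1$, with $(\theta,t)$. We write $x^h=e^{h/\kappa}x=(\theta,t+h)$. Points are sampled from
\[
\mu=\sigma\otimes\lambda(t)\dd t,\qquad \lambda(t)=\tfrac12e^{-|t|}.
\]
For example, if $\sigma$ is uniform, $r_0=1$ and $\kappa=n$, then $\mu$ is the average of the uniform law on the unit ball and of its image under inversion in the unit sphere. For Borel $F\ge0$,
\begin{equation}\label{eq:shift}
\int F(x^h)\dd\mu(x)\le e^{|h|}\int F\dd\mu .
\end{equation}

Let $c_f(x,y)=\sgn(f(x)-f(y))$. For Borel functions $f,g$ and a finite measure $\nu$, define
\begin{align*}
d_\nu(f,g)&=(\nu\otimes\nu)\{c_f\ne c_g\},\\
\dft(f)&=\frac12\int_{-1}^1(\mu\otimes\mu)\{(x,y):c_f(x,y)\ne c_f(x^h,y^h)\}\dd h .
\end{align*}
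The first quantity is Kendall's distance, with ties taken into account. The second, the \emph{defect}, is the failure probability of a test with two comparisons, in the spirit of the linearity test of~\cite{BLR}. Both are unchanged by strictly increasing transformations of $f$. By \eqref{eq:shift}, $\dft(f)\le(1+e^2)\,d_\mu(f,g)$ for every Borel SI function $g$. We seek an inequality in the other direction.

Until the end of the proof of Theorem~\ref{th:stab}, $f$ is Borel and $\dft(f)\le\eps$. We set
\[
D_h(x)=\mu\{y:c_f(x,y)\ne c_f(x^h,y^h)\},\qquad \eta(x)=\int_{-1}^1D_h(x)\dd h,
\]
so that $\int\eta\dd\mu\le2\eps$.

\subsection{A Differential Equation for the Rank}

Let $\ell(\theta,t)=-\sgn(t)$, so that $\lambda'=\ell\lambda$ almost everywhere and $\int\ell\dd\mu=0$. For $v\in\R$, put
\begin{equation}\label{eq:UN}
U(v)=\int\sgn(v-f)\dd\mu,\qquad
N(v)=\int\sgn(v-f)\,\ell\dd\mu=\int_{\{f<v\}}\ell\dd\mu+\int_{\{f\le v\}}\ell\dd\mu .
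\end{equation}
The rank of $x$ is $u(x)=U(f(x))\in[-1,1]$.

\begin{lemma}\label{le:rank}
There is a $1$-Lipschitz function $V_0:\R\to\R$ with $V_0\circ U=N$. Moreover, for all $x$ and all $s\ge0$,
\begin{equation}\label{eq:close}
\mu\{y:f(y)\ne f(x),\ |u(y)-u(x)|\le s\}\le2s .
\end{equation}
\end{lemma}

\begin{proof}
For $v<v'$,
\[
\sgn(v'-f)-\sgn(v-f)=\one_{\{v<f\le v'\}}+\one_{\{v\le f<v'\}} .
\]
As $|\ell|\le1$, this gives $|N(v')-N(v)|\le U(v')-U(v)$. We can therefore take $V_0(z)=\inf_v\{N(v)+|z-U(v)|\}$.

The identity also gives $\mu\{v<f\le v'\}\le s$ whenever $U(v')-U(v)\le s$. Take $v=f(x)$ and the increasing union over all such $v'$. The points $y$ in \eqref{eq:close} with $f(y)>f(x)$ thus have measure at most $s$. Those with $f(y)<f(x)$ are treated symmetrically.
\end{proof}

The rank need not be continuous along half-lines. Averaging over dilations of \emph{both} compared points smooths it, at a cost controlled by the defect.

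\begin{lemma}\label{le:smooth}
There is a Borel function $w(\theta,t)$, continuously differentiable in $t$, such that
\[
|w-u|\le2\eta\qquad\text{and}\qquad|\partial_tw-V_0(u)|\le6\eta .
\]
\end{lemma}

\begin{proof}
Let $\omega(h)=\cos^2(\pi h/2)$ on $[-1,1]$ and $\omega=0$ elsewhere. This is a $C^1$ probability density with $\omega\le1$ and $|\omega'|\le2$. Define
\[
w(x)=\iint\omega(h)\,c_f(x^h,y^h)\dd\mu(y)\dd h .
\]
For $x=(\theta,t)$ and $y=(\theta',s)$, the substitution $\alpha=t+h$, $\beta=s+h$ gives
\[
w(\theta,t)=\iiint\omega(\alpha-t)\,\lambda(\beta-\alpha+t)\,c_f\bigl((\theta,\alpha),(\theta',\beta)\bigr)\dd\alpha\dd\beta\dd\sigma(\theta').
\]
Here $t$ only translates a kernel of class $W^{1,1}(\R^2)$, and $c_f$ is bounded. Hence $w$ is $C^1$ in $t$, and
\[
\partial_tw(x)=\iint\bigl(-\omega'(h)+\omega(h)\ell(y)\bigr)\,c_f(x^h,y^h)\dd\mu(y)\dd h .
\]
If we replace $c_f(x^h,y^h)$ by $c_f(x,y)$, the formula for $w(x)$ becomes $u(x)$. The formula for $\partial_tw(x)$ becomes $N(f(x))=V_0(u(x))$, because $\int\omega'=0$. Two values of $c_f$ differ by at most $2$, and the two weights are bounded by $1$ and $3$. The errors are therefore at most $2\eta(x)$ and $6\eta(x)$.
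\end{proof}

\subsection{Level Sets of Positive Measure}

To reproduce the ties of $f$, the vector field must vanish near the corresponding ranks. A \emph{plateau} is a level set $A=\{f=v\}$ with $a=\mu(A)>0$. We put $m=U(v)$ and $\eta_A=\int_A\eta\dd\mu$, leaving implicit the dependence of $a$ and $m$ on $A$.

The one-sided limits of the nondecreasing function $U$ at $v$ are $m-a$ and $m+a$. Consequently, the intervals $I_A=(m-a,m+a)$ are pairwise disjoint, and
\begin{equation}\label{eq:gap}
u=m\ \text{ on }A,\qquad u\notin I_A\ \text{ outside }A .
\end{equation}
We call $A$ \emph{stable} if $\eta_A\le a^2/120$. The other plateaus satisfy
\begin{equation}\label{eq:unstable}
\sum_{A\text{ not stable}}a^2\le120\int\eta\dd\mu\le240\,\eps .
\end{equation}

\begin{lemma}\label{le:plateau}
If $A$ is stable, then $|V_0|\le60\,\eta_A/a\le a/2$ at the three points $m-a$, $m$ and $m+a$.
\end{lemma}

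\begin{proof}
Let $|h|,|k|\le1/2$. Comparing both $(x,y)$ and $(x^h,y^h)$ with $(x^k,y^k)$, and using \eqref{eq:shift} in $y$, we get $D_h(x)\le D_k(x)+2D_{k-h}(x^h)$. Integration in $k$ yields
\begin{equation}\label{eq:point}
D_h(x)\le\eta(x)+2\eta(x^h).
\end{equation}
Define
\[
\gamma(h)=\mu\{x\in A:x^h\in A\},\qquad b(h)=\mu\{y:\sgn(v-f(y))\ne\sgn(v-f(y^h))\}.
\]
When $x$ and $x^h$ both lie in $A$, we have $D_h(x)=b(h)$. Integrating \eqref{eq:point} over these $x$ and using \eqref{eq:shift} gives $\gamma(h)b(h)\le5\eta_A$. Also $b(h)\ge a-\gamma(h)$, so
\[
\gamma(h)\bigl(a-\gamma(h)\bigr)\le5\eta_A<a^2/4 .
\]
Thus $\gamma(h)\neq a/2$. The function $\gamma$ is continuous, by continuity of translations in $L^1$, and $\gamma(0)=a$. It follows that $\gamma(h)>a/2$ and $b(h)\le10\eta_A/a$ for all $|h|\le1/2$.

Let $S$ be $\{f<v\}$ or $\{f\le v\}$, and let $S_h=\{y:y^h\in S\}$. Then $\mu(S\triangle S_h)\le b(h)\le10\eta_A/a$. The function $h\mapsto\mu(S_h)=\int_S\lambda(s-h)\dd s\dd\sigma$ is $C^1$, with derivative $-\int_{S_h}\ell\dd\mu$. By the mean value theorem on $[0,1/2]$, some $h$ in this interval satisfies $|\int_{S_h}\ell\dd\mu|\le20\eta_A/a$. Hence
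\[
\Bigl|\int_S\ell\dd\mu\Bigr|\le30\,\eta_A/a .
\]
Taking one-sided limits in $V_0\circ U=N$ and using \eqref{eq:UN}, we find that $V_0(m-a)$ and $V_0(m+a)$ equal $2\int_S\ell\dd\mu$ for the two choices of $S$. Their average is $N(v)=V_0(m)$.
\end{proof}

\begin{proposition}\label{pr:field}
There is a $1$-Lipschitz function $V:\R\to\R$ that vanishes on $J_A=[m-a/2,m+a/2]$ for every stable plateau $A$ and satisfies
\begin{equation}\label{eq:residual}
\int|\partial_tw-V(w)|\dd\mu\le136\,\eps .
\end{equation}
\end{proposition}

\begin{proof}
Keep $V=V_0$ outside the intervals $I_A$ of the stable plateaus. On each of these intervals, put $V=0$ on $J_A$ and interpolate affinely to the values $V_0(m\pm a)$ at the endpoints. By Lemma~\ref{le:plateau}, the slopes are at most $1$ in absolute value. Since the intervals are disjoint and the endpoint values are unchanged, $V$ is $1$-Lipschitz. By \eqref{eq:gap} and the same lemma,
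\[
\int|V(u)-V_0(u)|\dd\mu=\sum_{A\text{ stable}}a\,|V_0(m)|\le120\,\eps .
\]
Lemma~\ref{le:smooth} gives $|\partial_tw-V(w)|\le8\eta+|V(u)-V_0(u)|$, and \eqref{eq:residual} follows.
\end{proof}

\subsection{Dimension-free Stability}

We can now integrate the equation. One function $g$ serves for all the measures $\psi\mu=\sigma\otimes\psi(t)\lambda(t)\dd t$ below.

\begin{theorem}\label{th:stab}
Let $f:\R^n\to\R$ be Borel, with $\dft(f)\le\eps\le1$. There is a Borel SI function $g$ such that
\begin{equation}\label{eq:main}
d_\mu(f,g)\le6000\,\eps\log(e/\eps),
\end{equation}
where the right side is $0$ for $\eps=0$, and such that, for every integrable Borel function $\psi:\R\to[0,1]$,
\begin{equation}\label{eq:weighted}
d_{\psi\mu}(f,g)\le\bigl(320+2720\,\|\psi\|_{L^1(\R)}\bigr)\,\eps .
\end{equation}
The function $g$ is represented by a pair $(q,p)$ of Borel functions that are PH$_0$ and PH$_1$. If $\eps>0$ and $f_x$ is strictly increasing for all $x\ne0$, then $g$ itself can be chosen PH$_1$.
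\end{theorem}

\begin{proof}
\emph{Part 1: construction.} Let $(\Phi_t)_{t\in\R}$ be the flow of $\dot z=V(z)$, with $V$ from Proposition~\ref{pr:field}. As $V$ is Lipschitz, this is a group of increasing homeomorphisms of $\R$. Let $\Pi:\R\to\R$ send $J_A$ to its midpoint for each stable $A$, and fix all other points. The flow fixes these intervals pointwise and so preserves the complement of their union. Hence it commutes with $\Pi$. Define the Borel functions
\[
g_0(\theta,t)=\Phi_t\bigl(w(\theta,0)\bigr),\qquad g_1=\Pi\circ g_0 .
\]
Then $g_1(x^h)=\Phi_h(g_1(x))$ for all $x\ne0$ and all $h$. Therefore $g=\exp(g_1)$, completed by $g(0)=0$, is SI. Theorem~\ref{th:meas} provides the pair $(q,p)$.

\emph{Part 2: comparison with the rank.} Write $\nu=\psi\mu\le\mu$ and $R=|\partial_tw-V(w)|$. The difference $g_0-w$ vanishes at $t=0$ and satisfies $|\partial_t(g_0-w)|\le|g_0-w|+R$. Gronwall's inequality gives
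\[
|g_0-w|(\theta,t)\le\Bigl|\int_0^te^{|t|-|s|}R(\theta,s)\dd s\Bigr| .
\]
Since $\lambda(t)e^{|t|-|s|}=\lambda(s)$, we obtain
\[
\lambda(t)\,|g_0-w|(\theta,t)\le\int_\R R(\theta,s)\lambda(s)\dd s .
\]
Integrate against $\psi(t)\dd t\dd\sigma(\theta)$. With \eqref{eq:residual} and $|w-u|\le2\eta$, this yields
\begin{equation}\label{eq:Z}
Z:=\int|g_0-u|\dd\nu\le\bigl(4+136\,\|\psi\|_{L^1}\bigr)\eps .
\end{equation}

Put $r=|g_1-u|$. We claim that $r\le2|g_0-u|$. Only points $x$ with $g_0(x)\in J_A$ for a stable $A$ need checking. If $x\in A$, then $r(x)=0$. Otherwise \eqref{eq:gap} gives $|g_0(x)-u(x)|\ge a/2\ge|g_1(x)-g_0(x)|$, which proves the claim.

\emph{Part 3: counting disagreements.} We pass from ranks to pairs, as in the Diaconis--Graham inequality~\cite{DG}. If $f(x)\ne f(y)$ and $c_g(x,y)\neq c_f(x,y)$, then $|u(x)-u(y)|\le r(x)+r(y)$. By symmetry, these pairs have at most twice the measure of those among them with $r(y)\le r(x)$. Applying \eqref{eq:close} with $s=2r(x)$, we bound their $\nu\otimes\nu$-measure by
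\[
8\int r\dd\nu\le16Z .
\]

By Fubini's theorem, almost every pair with $f(x)=f(y)$ lies in $A\times A$ for a plateau $A$. The plateaus that are not stable contribute at most $240\eps$, by \eqref{eq:unstable}. If $x,y$ lie in a stable plateau and $g(x)\ne g(y)$, then $|g_0-u|>a/2$ at one of the two points. By Markov's inequality, such pairs contribute at most
\[
\sum_{A\text{ stable}}2a\cdot\frac2a\int_A|g_0-u|\dd\nu\le4Z .
\]
Altogether $d_\nu(f,g)\le240\eps+20Z$, and \eqref{eq:Z} gives \eqref{eq:weighted}.

Since $\mu\{|t|>T\}=e^{-T}$, the choice $\psi=\one_{[-T,T]}$ yields
\[
d_\mu(f,g)\le(320+5440\,T)\eps+2e^{-T}.
\]
Taking $T=\log(1/\eps)$, or letting $T\to\infty$ if $\eps=0$, proves \eqref{eq:main}.

\emph{Part 4: the increasing case.} Suppose that $\eps>0$ and that all $f_x$ with $x\ne0$ are strictly increasing. There is then no plateau. The sets $\{f<v\}$ and $\{f\le v\}$ meet each half-line in an initial segment, over which $\lambda'$ has a nonnegative integral. So $N\ge0$ by \eqref{eq:UN}.

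Use $V=\max(V_0,0)+\eps$ in place of the previous vector field. It is positive and $1$-Lipschitz, and $V(u)=V_0(u)+\eps$. By Lemma~\ref{le:smooth}, the left side of \eqref{eq:residual} is at most $17\eps$, so Parts 1--3 apply with $g_1=g_0$. The strictly increasing function $Q(z)=\int_0^z\dd z'/V(z')$ satisfies $Q(g_0(x^h))=Q(g_0(x))+h$. Hence $\exp(Q\circ g_0/\kappa)$, completed by $0$ at the origin, is PH$_1$ and has the same comparisons as $g$.
\end{proof}

For the usual sampling laws of randomized search, \eqref{eq:weighted} gives a linear bound. The defect is still computed under $\mu$, whose tails are heavier.

\begin{corollary}\label{co:gauss}
Let $\sigma$ be uniform. Let $\nu$ be either the uniform law on the unit ball, with $(r_0,\kappa)=(1,n/2)$, or the standard Gaussian law, with $(r_0,\kappa)=(\sqrt n,\sqrt n/4)$. For every Borel $f$, there is a Borel SI function $g$ with $d_\nu(f,g)\le C\dft(f)$, where $C$ is an absolute constant.
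\end{corollary}

\begin{proof}
Under $\nu$, the direction $\theta$ is uniform and independent of $t$. It suffices to show that $t$ has a density at most $3e^{-2|t|}$. Indeed, we then have $\nu\le6\psi\mu$ for $\psi(t)=e^{-|t|}$, and \eqref{eq:weighted} gives $C=36\cdot5760$.

For the ball, the density is $2e^{2t}\one_{\{t<0\}}$. For the Gaussian law, $s=t/\kappa$ has density $b_ne^{-n\xi(s)}$, where
\[
\xi(s)=\frac{e^{2s}-1}2-s\ge\frac12\min(s^2,|s|),\qquad b_n=\frac{2(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}\le\sqrt{\frac n\pi},
\]
the last inequality being Stirling's. Since $\sqrt n|s|=4|t|$, we get $n\xi(s)\ge2|t|-1/8$. The density of $t$ is thus at most $4\pi^{-1/2}e^{1/8}e^{-2|t|}\le3e^{-2|t|}$.
\end{proof}

Consequently, $O(1/\delta)$ random comparisons detect, with probability at least $2/3$, any Borel function whose distance $d_\nu$ from all Borel SI functions is at least $\delta$. This number does not depend on $n$, and an SI function is never rejected.

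The case $\eps=0$ shows that two dilation factors suffice, even with a negligible set of exceptions.

\begin{corollary}
Let $f$ be Lebesgue measurable, and let $\rho_1,\rho_2>1$ with $\log\rho_1/\log\rho_2\notin\Q$. Suppose that the equivalence in \eqref{eq:si} holds for $\rho\in\{\rho_1,\rho_2\}$ and almost every $(x,y)$. Then there are a PH$_0$ function $q$ and a PH$_1$ function $p$ such that \eqref{eq:pair} holds for almost every $(x,y)$.
\end{corollary}

\begin{proof}
After a change on a negligible set, $f$ is Borel. Take $\sigma$ uniform, so that $\mu$ is equivalent to Lebesgue measure. The numbers $h$ such that $c_f(x^h,y^h)=c_f(x,y)$ almost everywhere form a subgroup of $\R$. It is closed, by continuity of translations in $L^1$, and it contains $\kappa\log\rho_1$ and $\kappa\log\rho_2$. Hence it equals $\R$, so $\dft(f)=0$ and Theorem~\ref{th:stab} applies.
\end{proof}

One factor is not enough, as $x\mapsto\lfloor\log_2\|x\|\rfloor$ shows.

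\subsection{Optimality of the Rate}

The next example shows that \eqref{eq:main} is sharp up to its constant. The assumption on $\sigma$ holds for the uniform measure in every dimension $n\ge1$.

\begin{proposition}\label{pr:sharp}
Suppose that the unit sphere is the disjoint union of Borel sets $\Theta_1,\Theta_2$ of $\sigma$-measure $1/2$. For $0<\eps\le e^{-4}$, there is a Borel function $f$, strictly increasing along every half-line from the origin, such that $\dft(f)\le\eps$ and
\[
d_\mu(f,g)\ge\tfrac1{32}\,\eps\log(1/\eps)\qquad\text{for every Borel SI function }g .
\]
\end{proposition}

\begin{proof}
Let $T=\log(1/\eps)\ge4$. Set $f(0)=0$ and
\[
\log f(\theta,t)=\begin{cases}t+\one_{\{t>T/2\}}&\text{if }\theta\in\Theta_1,\\ t+T&\text{if }\theta\in\Theta_2.\end{cases}
\]
Comparisons within each of the two cones are invariant under dilations. Consider $x=(\theta,s)$ with $\theta\in\Theta_1$ and $y=(\theta',t)$ with $\theta'\in\Theta_2$. These pairs of directions and their reversals have total mass $1/2$. The quantity $\delta=s-t-T$ is unchanged by a common dilation, and
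\[
c_f(x,y)=\sgn\bigl(\delta+\one_{\{s>T/2\}}\bigr).
\]
For $-1\le\delta\le0$ and $0\le s\le T-1$, we have $t\le0$, and so
\[
\lambda(s)\lambda(t)=\tfrac14e^{-T-\delta}\in[\eps/4,\ e\eps/4].
\]
A shift by $|h|\le1$ changes $c_f$ only if $-1\le\delta\le0$ and $|s-T/2|\le1$. Thus $\dft(f)\le\frac12\cdot2\cdot e\eps/4\le\eps$.

Let $g$ be Borel and SI, and fix $\theta,\theta'$ and $\delta\in(-1,0)$. Then $c_g(x,y)$ does not depend on $s$. In contrast, $c_f(x,y)$ equals $-1$ for $s\in[0,T/2]$ and $1$ for $s\in(T/2,T-1]$. So $c_g\ne c_f$ throughout one of these intervals, each of which has length at least $T/4$. Integrating gives $d_\mu(f,g)\ge\frac12\cdot\frac T4\cdot\frac\eps4$.
\end{proof}

\section{Summary and Conclusion}

Every SI function is a lexicographic composite of generalized homogeneous functions. Regularity limits the number of coordinates. Infinitely many may be needed in general, two suffice under measurability along half-lines, and one suffices under continuity at the origin.

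The description by two coordinates is stable. Under the law $\mu$ with uniform directions, the largest possible distance from a function of defect at most $\eps$ to the Borel SI functions is of order $\eps\log(1/\eps)$ as $\eps\to0$, uniformly in the dimension.

For comparison-based optimization, closeness to the SI class can therefore be tested with the same oracle that the algorithm uses. Our bounds concern random pairs and rely on the tails of $\mu$. We do not determine the optimal rate when the test itself uses only Gaussian points or points of a bounded set, nor the effect of a small defect on a whole run of an adaptive algorithm.

\begin{thebibliography}{99}

\bibitem{AH} Auger, A., Hansen, N.: Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. SIAM J. Optim. \textbf{26}(3), 1589--1624 (2016)

\bibitem{BLR} Blum, M., Luby, M., Rubinfeld, R.: Self-testing/correcting with applications to numerical problems. J. Comput. System Sci. \textbf{47}(3), 549--595 (1993)

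\bibitem{BCI} Bosi, G., Candeal, J.C., Indur\'ain, E.: Continuous representability of homothetic preferences by means of homogeneous utility functions. J. Math. Econom. \textbf{33}(3), 291--298 (2000)

\bibitem{Brzdek} Brzd\c{e}k, J.: On the increasing solutions of the translation equation. Ann. Polon. Math. \textbf{64}(3) (1996)

\bibitem{CE} Chambers, C.P., Echenique, F.: Decision theory and the ``almost implies near'' phenomenon. arXiv:2502.07126, version of January 2026

\bibitem{Debreu} Debreu, G.: Representation of a preference ordering by a numerical function. In: Decision Processes, pp. 159--165. Wiley, New York (1954)

\bibitem{DG} Diaconis, P., Graham, R.L.: Spearman's footrule as a measure of disarray. J. Roy. Statist. Soc. Ser. B \textbf{39}(2), 262--268 (1977)

\bibitem{DW} Dow, J., Werlang, S.: Homothetic preferences. J. Math. Econom. \textbf{21}(4), 389--394 (1992)

\bibitem{Fuchs} Fuchs, L.: Partially Ordered Algebraic Systems. Pergamon Press, Oxford (1963)

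\bibitem{HM} Holland, W.C., McCleary, S.H.: Wreath products of ordered permutation groups. Pacific J. Math. \textbf{31}(3), 703--716 (1969)

\bibitem{Kuczma} Kuczma, M.: An Introduction to the Theory of Functional Equations and Inequalities, 2nd edn. Birkh\"auser, Basel (2009)

\bibitem{Moszner} Moszner, Z.: Sur des fonctions des niveaux invariantement ordonn\'es. Ann. Math. Sil. \textbf{8}, 59--68 (1994)

\bibitem{TGAH} Tour\'e, C., Gissler, A., Auger, A., Hansen, N.: Scaling-invariant functions versus positively homogeneous functions. J. Optim. Theory Appl. \textbf{191}, 363--383 (2021). arXiv:2101.03755

\end{thebibliography}

\appendix
\section{Theorems of Steinhaus and H\"older}

We use these two classical results in the following forms.

\begin{theorem}[Steinhaus, see \cite{Kuczma}]\label{th:steinhaus}
If $S\subset\R$ is Lebesgue measurable and has positive measure, then $S+S$ contains a nonempty open interval.
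\end{theorem}

\begin{theorem}[H\"older, see \cite{Fuchs}]\label{th:holder}
Let $H$ be a totally ordered abelian group that is Archimedean, meaning that for all $h>1$ and $h'$ in $H$ there is an integer $j$ with $h^j>h'$. Then there is a strictly increasing homomorphism from $H$ to $(\R,+)$.
\end{theorem}

\end{document}
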